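# Geometric Adaptive Control with Order-Optimal Memory for a Sampled-Data Quadrotor UAV in Steady Wind Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory a digital controller needs to make a quadrotor track with accuracy $\varepsilon$ in an unknown, steady wind field. The disturbance force is a function of position and velocity with $s\ge3$ bounded derivatives. The disturbance moment is a function of attitude and angular velocity with $s+1$ bounded derivatives, and the desired trajectories have $r\ge4$. The mass and inertia are known, the required thrust has an upward component, feedback is updated at a fixed and sufficiently short period, and the measurement noise has size $\varepsilon^2$. For a bounded set of initial states and sufficiently large input limits, the least number of bits is shown to be of exact order
$$\varepsilon^{-6/(s+\theta)},\qquad \theta=\frac{r-2}{2r-2}.$$
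The lower bound holds for every controller structure. A uniform $\varepsilon$-approximation of the force takes order $\varepsilon^{-6/s}$ bits, so wind can be rejected with polynomially less memory than is needed to approximate it. With any prescribed probability below one, a geometric adaptive controller with randomly shared network weights attains the optimum up to a logarithm. Its error exceeds $\varepsilon$ for a total time of $O(\varepsilon^{-2}\log^3(1/\varepsilon))$.

## I. Introduction

A controller can oppose wind by reacting to it or by remembering it. Once the update period is fixed, the benefit of reacting is limited, and further accuracy must come from what has been learned. It is therefore basic to ask how large a learning controller must be to reach a given accuracy.

For quadrotors, Bisheban and Lee [1] added neural networks, trained online, to the geometric controller of [2]. Their analysis is in continuous time, and their ultimate bound is reduced by raising the gains. In [3], learned features are adapted in flight, and the error bound contains the representation error. For general systems with matched uncertainty, sufficient network sizes are given in [4] for Gaussian grids and in [5] for random features.

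The sizes in [4], [5] are chosen so that the network approximates the unknown function uniformly. For a function of six variables with $s$ derivatives, this costs order $\varepsilon^{-6/s}$ bits [6], even when the number of neurons is fixed [7]. These results do not say whether tracking requires such an approximation.

On the side of necessary conditions, metric entropy has been used to study identification and adaptation [8], [9], and data-rate theorems bound the communication needed for stabilization [10]. In [11], an example shows that smooth finite-dimensional regulators cannot always achieve exact regulation under unstructured perturbations. None of these gives the memory needed for a prescribed tracking error.

This paper finds that memory, up to a constant factor, for disturbances of the form learned in [1]. The key observation is that the vehicle responds to integrals of the force along its path. Fine details of the field can therefore be stored with large errors, provided that the errors cancel along every admissible trajectory.

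Several ingredients are borrowed. Hashed receptive fields go back to the CMAC [12], with a multiresolution version in [13]. Random signs that make collisions unbiased are from [14], [15], and square-root gains from random subspaces are familiar from [16]. Covering smooth curves by thin tubes is a device used in [17]. Evaluating the model along the desired trajectory follows [18], and the finite convergence argument is the classical one for dead-zone algorithms [19].

The contributions are a lower bound valid for all finite-memory controllers, a matching upper bound, and a gradient adaptive law that is optimal up to a logarithm. To our knowledge, this is the first sharp relation between size and ultimate bound in neural adaptive control. It shows that designs based on uniform approximation are suboptimal by a power of $\varepsilon$.

## II. Problem Formulation

### A. Quadrotor Dynamics with Disturbances

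Let $x,v\in\mathbb R^3$ be the position and velocity, $R\in\mathsf{SO}(3)$ the attitude, and $\Omega\in\mathbb R^3$ the body angular velocity. With total thrust $f$ and moment $M$ as inputs,
$$\dot x=v,\qquad m\dot v=mge_3-fRe_3-\Delta_1(x,v),\tag{1}$$
$$\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M-\Delta_2(R,\Omega).\tag{2}$$
Here $\hat ab=a\times b$, the inverse of this map is $\vee$, and $m,J$ are known. We write $\xi=(x,v)$. Unmarked norms are Euclidean or Frobenius norms.

Fix integers $s\ge3$, $r\ge4$ and positive constants $L_0,L,D_0,\dots,D_r,D_I$. The admissible data are as follows.

- The force $\Delta_1\in C^s(\mathbb R^6)$ satisfies $\|\Delta_1\|\le L_0$, and its partial derivatives of orders $1,\dots,s$ are bounded by $L$.
- The moment $\Delta_2$ is the restriction of a function in $C^{s+1}(\mathbb R^{12})$ whose partial derivatives of orders $0,\dots,s+1$ are bounded by $L$.
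- The command $x_d\in C^r$ satisfies $\|x_d^{(j)}\|\le D_j$ for $0\le j\le r$. We write $\xi_d=(x_d,\dot x_d)$.
- Initially $\|x\|,\|v\|,\|\Omega\|\le D_I$, and $R$ is a rotation by at most $\pi/4$.

Throughout, we assume the thrust margin
$$4\mu:=m(g-D_2)-L_0>0.\tag{3}$$

### B. Position Tracking with Finite Memory

Fix an update period $h\in(0,1]$ and a preview time $T_p\ge0$. Let $t_n=nh$ and $I_n=(t_n,t_{n+1}]$. The state, regarded as a vector in $\mathbb R^{18}$, is measured with an arbitrary measurable error of norm at most $\eta\in(0,1]$. Measured quantities carry a check, as in $\check v$.

A *$B$-bit controller* has a memory $z_n\in\{0,1\}^B$ and operates by
$$(f,M)|_{I_n}=\mathcal G_n(z_n),\qquad z_{n+1}=\mathcal H_n(z_n,\ \text{measurements on }I_n).\tag{4}$$
The maps $\mathcal G_n,\mathcal H_n$ are arbitrary and may also depend on the command on $[0,t_{n+1}+T_p]$. The value $z_0$ may depend on the measurement and on $\xi_d$ at $t=0$. Computation and fixed tables are free, and only information carried between updates is counted. The inputs may vary within an interval, with zero-order hold as a special case.

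Given a limit $U$, the controller *achieves accuracy $\varepsilon$* if, for all admissible data and all measurement errors,
$$0\le f\le U,\qquad \|M\|,\|\Omega\|\le U,\qquad \limsup_{t\to\infty}\|x-x_d\|\le\varepsilon .$$
We seek the least such $B$. The answer is expressed through
$$p=r-1,\qquad \theta=\frac12\Big(1-\frac1p\Big),\qquad \alpha=\frac6{s+\theta}.\tag{5}$$

## III. Geometric Adaptive Controller with Neural Networks

The controller depends on a resolution $\delta$, which will be a small constant multiple of $\varepsilon$. We assume $\eta\le\delta$. Measurements taken at the update times are stored to precision $\delta$.

### A. Controller Structure

As in [1], [2], a desired force determines a computed attitude $R_c$, with $\hat\Omega_c=R_c^T\dot R_c$. Define
$$e_x=x-x_d,\quad e_v=v-\dot x_d,\quad e_R=\tfrac12(R_c^TR-R^TR_c)^\vee,\quad e_\Omega=\Omega-\Omega_c,$$
$$a_1=e_v+c_1e_x,\qquad a_2=e_\Omega+c_2e_R.\tag{6}$$
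Let $\check a_{i,n}$ be the stored measurement of $a_i(t_n)$. Let $\bar\Delta_{i,n}$ be the estimate of $\Delta_i$ held at $t_n$. We set $\bar\Delta_{i,n}=0$ and $\check a_{1,n}=\check a_{1,0}$ for $n\le0$.

Let $\beta_n$ be the cubic B-spline with knots $t_n,\dots,t_{n+4}$, so that $\beta_n\ge0$ and $\sum_n\beta_n=1$. Let $\operatorname{sat}$ be smooth, odd and nondecreasing, equal to the identity on $[-L_0-2\mu,L_0+2\mu]$, and bounded by $L_0+3\mu$. It acts componentwise. Put
$$y(t)=\sum_n\beta_n(t)\big[\bar\Delta_{1,n}(\xi_d(t))-mk_1\check a_{1,n}\big],\tag{7}$$
$$A=\operatorname{sat}(y)-mge_3+m\ddot x_d,\qquad f=\|A\|.\tag{8}$$
By (3), $-A\cdot e_3\ge\mu$. Hence $R_c=[b_{1c},b_{2c},b_{3c}]$ is well defined by
$$b_{3c}=-\frac A{\|A\|},\qquad b_{2c}=\frac{b_{3c}\times e_1}{\|b_{3c}\times e_1\|},\qquad b_{1c}=b_{2c}\times b_{3c}.$$
It is $C^2$ in time, and its values on $I_n$ are known at $t_n$. The moment on $I_n$ is
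$$M=J\dot\Omega_c+\Omega_c\times J\Omega_c+\bar\Delta_{2,n}(R_c,\Omega_c)-k_2J\check a_{2,n}.\tag{9}$$

### B. Adaptive Neural Network Structure

Each estimate has the form $\bar\Delta_i=\bar W_i^T\sigma_i$, where $\sigma_i$ is a vector of hidden neurons. Let $\phi$ be the tensor-product cardinal B-spline of degree $s+1$ in six or twelve variables. It is nonnegative, of class $C^s$, and supported on a cube of side $s+2$. Its integer translates sum to one. The receptive fields at level $j\ge0$ are $\phi_{j,i}=\phi(2^j\cdot-i)$.

Let $j_0,j_1,j_2$ be the least integers for which $2^{-(s+\theta)j_0}$, $2^{-sj_1}$ and $2^{-(s+1)j_2}$, respectively, are at most $\delta$.

*Force network.* For $j\le j_1$, retain the fields whose support meets $\{\|x\|\le D_0,\ \|v\|\le D_1\}$. Let $\nu_{j,i}$ be the least speed $\|v\|$ on the support of $\phi_{j,i}$, clipped to $[2^{-j},1]$. Define
$$q_j=1\quad(j\le j_0),\qquad q_j=(j-j_0)^3\,2^{6(j-j_0)}\quad(j>j_0).\tag{10}$$
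For each $l\ge0$, split the level-$j$ fields with $4^l\le q_j\nu_{j,i}^2<4^{l+1}$ into groups of size $4^l$, with at most one smaller group. Any fixed splitting will do. Each field with $q_j\nu_{j,i}^2<1$ forms its own group. Every group $G$ is one neuron,
$$\sigma_G(\xi)=\sum_{i\in G}\varsigma_{j,i}\,\phi_{j,i}(\xi).\tag{11}$$

The signs $\varsigma_{j,i}=\pm1$ are unbiased and $(2^{j_1+1}+4)$-wise independent. A random polynomial over a finite field of characteristic two generates them from a seed of $O(j_12^{j_1})$ bits [20]. The weights are confined to the box
$$\|\bar W_G\|_\infty\le \bar w_j:=C_0\,q_j\,2^{-sj},\tag{12}$$
where $C_0$ is the constant in (19) below.

*Moment network.* Its neurons are the fields $\phi_{j,i}(R,\Omega)$, $j\le j_2$, whose support meets $\mathsf{SO}(3)\times\{\|\Omega\|\le\Omega_M\}$. Here $\Omega_M$ is the bound on $\Omega_c$ found in Appendix C. Its weight entries at level $j$ are bounded by $C_02^{-(s+1)j}$.

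*Adaptive law.* Write $\xi_1=\xi$, $\xi_1^d=\xi_d$, $\xi_2=(R,\Omega)$ and $\xi_2^d=(R_c,\Omega_c)$. Let $\Lambda$ be a Lipschitz constant for all admissible disturbances, and put $\check E_{i,n}=\sup_{I_n}\|\check\xi_i-\xi_i^d\|$. The momentum residuals on $I_n$ are
$$\check P_1(t)=\int_{t_n}^t\big[mge_3-f\check Re_3-\bar\Delta_{1,n}(\xi_1^d)\big]d\tau-m[\check v(t)-\check v(t_n)],\tag{13}$$
$$\check P_2(t)=\int_{t_n}^t\big[M-\check\Omega\times J\check\Omega-\bar\Delta_{2,n}(\xi_2^d)\big]d\tau-J[\check\Omega(t)-\check\Omega(t_n)].\tag{14}$$
For a dead zone $d$ proportional to $\delta$, network $i$ raises an *alarm* if
$$\|\check P_i(t^*)\|>\Lambda h\check E_{i,n}+2d\quad\text{for some }t^*\in I_n.\tag{15}$$
In that case its weights are changed at $t_{n+1}$ to
$$\operatorname{Proj}\Big[\bar W_i+\frac d{j_1+1}\Phi u^T\Big],\qquad \Phi=\int_{t_n}^{t^*}\sigma_i(\xi_i^d)\,d\tau,\qquad u=\frac{\check P_i(t^*)}{\|\check P_i(t^*)\|}.\tag{16}$$
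The projection is onto the weight box, and the result is rounded toward zero to multiples of $\delta^4$. Without an alarm, the weights are kept.

**Proposition III.1.** *Under the assumptions of Section II, there are gains $c_1,c_2,k_1,k_2$ and $h_0>0$ with the following property. For $h\le h_0$ and $\mathfrak p<1$, there are constants $K,U_0$ such that, for all sufficiently small $\varepsilon$ and $\eta\le\varepsilon/K$, one can choose $\delta,d$ so that:*

1. *The controller has at most $K\varepsilon^{-\alpha}$ weights and $K\varepsilon^{-\alpha}\log(1/\varepsilon)$ bits, including the seed.*
2. *At all times, $\mu\le f\le U_0$ and $\|M\|,\|\Omega\|\le U_0$.*
3. *For each admissible disturbance, the following holds with probability at least $\mathfrak p$ over the seed, simultaneously for all admissible commands, initial states and measurement errors. The weights change at most $K\varepsilon^{-2}\log^2(1/\varepsilon)$ times, and*
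$$\max\{\|e_x\|,\|e_v\|,\|R-R_c\|,\|e_\Omega\|\}\le\varepsilon$$
*outside at most $K\varepsilon^{-2}\log^3(1/\varepsilon)$ of the intervals $I_n$.*

*Proof.* See Appendices B–E. ∎

The feedback gains, the update period and the input limits do not depend on $\varepsilon$. No persistent excitation is required, and the command may hover. The result bounds the number of inaccurate intervals rather than a settling time, because the command may enter an unvisited region arbitrarily late.

## IV. Minimal Memory

The next result applies to every controller of the form (4), whether or not it contains a network.

**Proposition IV.1.** *Fix $h\in(0,1]$, $T_p$ and $U$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every $B$-bit controller that achieves accuracy $\varepsilon$ satisfies*
$$B\ge c\,\varepsilon^{-\alpha}-18\log_2(1/\eta).\tag{17}$$
*This holds even if $\Delta_2=0$ is known. It also holds if the controller has a free random seed and, for each disturbance, succeeds for all commands and measurement errors with probability at least $1/2$.*

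*Proof.* See Appendix F. ∎

The logarithm in Proposition III.1 can be removed by replacing the gradient law for the force with a search. This gives the main result.

**Proposition IV.2.** *Under the assumptions of Section II, fix $h\le h_0$, $T_p$ and a sufficiently large $U$, and let $\eta=\varepsilon^2$. The least number $B^*(\varepsilon)$ of bits with which a deterministic controller achieves accuracy $\varepsilon$ satisfies*
$$c\,\varepsilon^{-6/(s+\theta)}\le B^*(\varepsilon)\le K\varepsilon^{-6/(s+\theta)}\tag{18}$$
*for constants $c,K>0$ and all sufficiently small $\varepsilon$.*

*Proof.* The lower bound follows from (17). For the upper bound, see Appendix E. ∎

Two consequences follow. First, for any fixed $\eta>0$, no finite-memory controller that respects the limit $U$ tracks asymptotically for all admissible data. Second, a controller whose memory determines a uniform $O(\varepsilon)$-approximation of every $\Delta_1$ on the flight envelope needs order $\varepsilon^{-6/s}$ bits [6], so it cannot be optimal. For $s=3$ and commands with bounded snap ($r=4$), the two orders are $\varepsilon^{-2}$ and $\varepsilon^{-9/5}$.

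The exponent has a simple interpretation. A path meets about $1/\rho$ cells of size $\rho$, so errors of size $\rho^s$ with random signs integrate to about $\rho^{s+1/2}$. A command can move into neighboring cells once in every time span $\rho^{1/p}$. By selecting unfavorable cells, it increases the integral by a factor $\rho^{-1/(2p)}$, which leaves $\rho^{s+\theta}$.

These are asymptotic results. The constants depend on $h$, and the search in Proposition IV.2 may be exponentially slow. The upper bounds use inputs that vary between updates and impose no limits on individual rotors. No simulations or flight experiments are reported.

## Appendix

Unless stated otherwise, $C$ depends only on the constants of Section II-A. The constants $K,c>0$ may also depend on the gains and on $h,\mathfrak p,U,T_p$. None depends on $\varepsilon,\delta,\eta$, the disturbance or the command. We take $\delta$ sufficiently small after all other parameters are fixed.

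### A. Identities and Inequalities

We use three published facts.

*Splines* [21]. A function $F$ with bounded derivatives up to order $s'\in\{s,s+1\}$ is within $C2^{-s'j}$ of a level-$j$ spline. The spline spaces are nested, and the coefficients of a spline are at most $C$ times its supremum. Differences of consecutive approximants therefore give
$$\|w_{j,i}\|\le C_02^{-s'j},\qquad \Big\|F-\sum_{j\le j'}\sum_iw_{j,i}\phi_{j,i}\Big\|_\infty\le C2^{-s'j'}.\tag{19}$$

*Hanson–Wright inequality* [22], in moment form. For independent unbiased signs $\varsigma$, a matrix $\mathcal A$ with zero diagonal, and $\kappa\ge2$,
$$\|\varsigma^T\mathcal A\varsigma\|_{L^\kappa}\le C\big(\sqrt\kappa\,\|\mathcal A\|+\kappa\|\mathcal A\|_{\rm op}\big).\tag{20}$$
For even $\kappa$, expanding the power shows that $2\kappa$-wise independence suffices.

*Entropy* [6]. A bounded subset of $C^p([0,1],\mathbb R^6)$ has, for $\lambda\le1$, a uniform $\lambda$-net with at most $\exp(C\lambda^{-1/p})$ elements.

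An *arc* is a pair $\gamma=(\xi_d|_{[0,1]},\tau)$ with an admissible command and $\tau\in[0,1]$. Write $\int_\gamma F=\int_0^\tau F(\xi_d)\,dt$. At scale $\rho=2^{-j}$, set
$$\operatorname{dist}(\gamma,\gamma')=\rho^{-1}\max\{\sup\|\xi_d-\xi_d'\|,\ |\tau-\tau'|\}.$$
An *increment of size $\lambda$* of a function $Y$ on arcs is either $Y(\gamma)$, with $\lambda=1$, or $Y(\gamma)-Y(\gamma')$, with $\lambda=\operatorname{dist}(\gamma,\gamma')$.

**Lemma A.1.** *Suppose every increment $Z$ of size $\lambda$ of a random function $Y$ satisfies $|Z|\le\lambda H_3$ and $\|Z\|_{L^\kappa}\le\lambda(\sqrt\kappa H_1+\kappa H_2)$ for even $\kappa\le\rho^{-1}+2$. Then*
$$\mathbb E\sup_\gamma|Y|\le C\big(H_1\rho^{-1/(2p)}+H_2\rho^{-1/p}+H_3\rho\big).$$

*Proof.* For $0\le l\le j$, let $\kappa_l$ be the least even integer not below $(2^{-l}\rho)^{-1/p}$. Then $\kappa_l\le\rho^{-1}+2$, and the arcs have a $2^{-l}$-net with at most $e^{C\kappa_l}$ elements.

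Expand $Y(\gamma)$ as a telescoping sum along its nearest points in these nets. At stage $l$ there are at most $e^{C\kappa_l}$ possible increments, each of size at most $3\cdot2^{-l}$. Their expected maximum is at most $e^C$ times their largest $L^{\kappa_l}$ norm. These bounds are summable because $p>1$. The final remainder is at most $\rho H_3$. ∎

**Lemma A.2.** *Let $k\ge1$ and $k^2h\le1$. On consecutive intervals starting at $t_{n_0}$, suppose that*

- *$\dot a=-k\bar a+w$ and $\|a\|,\|\bar a\|\le b$;*
- *$\bar a(t)$ is within $hb$ of the convex hull of $a([t-4h,t])$;*
- *$\|\int_{t_n}^tw\|\le hb$ for $t\in I_n$.*

*Then $\|a(t)\|\le Cb\,(k^{-1}+e^{-k(t-t_{n_0})})$ for an absolute constant $C$.*

*Proof.* The claim is immediate on the first four intervals. Afterwards, $a$ varies by at most $14khb$ on $[t-4h,t]$, so $k\|\bar a-a\|\le15b$. Thus $\dot a=-ka+w'$, where the integrals of $w'$ from $t_n$ to $t\in I_n$ are at most $16hb$.

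Integration by parts gives $\|\int_{t_n}^te^{-k(t-\tau)}w'\,d\tau\|\le32hb$. Summing over earlier intervals, with ratio $e^{-kh}$, proves the claim. ∎

### B. Approximation along Trajectories

Define
$$\|F\|_{\rm fl}=\sup_\gamma\Big\|\int_\gamma F\Big\|.\tag{21}$$
By time translation, this bounds the integral along any command over any interval of length at most one.

**Lemma B.1.**

1. *The force network has at most $C\delta^{-\alpha}$ neurons. For all signs and all weights in (12), its $C^2$ norm is at most $C$.*
2. *For each admissible $\Delta_1$, there are weights $W^*$ in (12), depending on the signs, with $\mathbb E\|\Delta_1-W^{*T}\sigma_1\|_{\rm fl}\le C\delta$ and $\mathbb E\|W^*\|^2\le Cj_1$.*
3. *There is a list of at most $2^{C\delta^{-\alpha}}$ such networks that contains, for each admissible $\Delta_1$, one within $C\delta$ of it in (21).*

*Proof.* When working at one level, we write $\rho=2^{-j}$ and drop the index $j$.

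*Part 1.* Since $s/(s+\theta)\ge6/7$, we have $j_0\ge6(j_1-1)/7$. Hence $j-j_0\le j/7+1$ for $j\le j_1$, and
$$q_j\le C2^{0.9j}.\tag{22}$$
At most $C$ fields per level are active at a point. The $C^2$ norm is therefore at most $C\sum_jq_j2^{(2-s)j}\le C$.

On the support of a retained field, $\|v\|\le C\nu_i$. The supports have volume of order $\rho^6$ and bounded overlap, and $\|v\|^{-2}$ is locally integrable in $\mathbb R^3$. Thus
$$\sum_i\nu_i^{-2}\le C\rho^{-6}.\tag{23}$$
Apart from at most $1+\log q$ incomplete groups, each $i\in G$ satisfies $1/|G|\le4/(q\nu_i^2)$. By (22) and (23), level $j$ has at most $C2^{6j}/q_j$ groups. By (10), the total is at most $C2^{6j_0}\le C\delta^{-\alpha}$.

*Part 2.* In unit time, a command spends at most $C\rho/\nu_i^2$ in the support of $\phi_i$. This is trivial if $\nu_i=\rho$. Otherwise, divide $[0,1]$ into at most $C/\nu_i$ intervals of length at most $\nu_i/(2D_2)$. If the command meets the support during one of them, its velocity component in a fixed direction is at least $\nu_i/2$ throughout that interval. It therefore spends at most $C\rho/\nu_i$ of that interval in the support.

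Let $(b_i)$ be an increment of size $\lambda$ of the vector $(\int_\gamma\phi_i)_i$. The preceding bound, the Lipschitz constant $C/\rho$ of $\phi_i$, and bounded overlap give
$$|b_i|\le C\lambda\rho/\nu_i^2,\qquad \sum_i|b_i|\le C\lambda.\tag{24}$$

We treat each component of $\Delta_1$ separately. Take the coefficients in (19) and set $W_G^*=\sum_{i\in G}\varsigma_iw_i$. These weights satisfy (12), and
$$\mathbb E\|W^*\|^2\le C\sum_{j\le j_1}2^{(6-2s)j}\le Cj_1.$$
The error caused by sharing weights at level $j$ is
$$Y_j(\gamma)=\sum_G\ \sum_{\substack{i,i'\in G\\ i\ne i'}}\varsigma_i\varsigma_{i'}w_{i'}\int_\gamma\phi_i.$$
It vanishes for $j\le j_0$. Its increments are quadratic forms with block-diagonal matrices $\mathcal A$, whose off-diagonal entries within a group are $b_iw_{i'}$.

If $|G|>1$, then $|G|\le q\nu_i^2$ for every $i\in G$. So $|G||b_i|\le C\lambda q\rho$ by (24). Bounding the operator norm of each block by its Frobenius norm, we obtain
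$$\|\mathcal A\|^2\le C\lambda^2q\rho^{2s+1},\qquad \|\mathcal A\|_{\rm op}\le C\lambda q\rho^{s+1},\qquad \sum|\mathcal A_{ii'}|\le C\lambda q\rho^s.$$
By (20) and Lemma A.1,
$$\mathbb E\sup|Y_j|\le C\big(\sqrt q\,\rho^{s+\theta}+q\rho^{s+2\theta}\big).$$

For $l=j-j_0\ge1$, we have $\sqrt q\,\rho^{s+\theta}\le\delta\omega_l$, where $\omega_l=l^{3/2}2^{-(s+\theta-3)l}$ is summable. Since $\rho^s\ge2^{-s}\delta$, also $q\rho^{s+2\theta}\le2^s\delta\omega_l^2$. Summing over levels and adding the truncation error in (19) proves Part 2.

*Part 3.* Fix a seed for which the error in Part 2 is at most $C\delta$. Put
$$\nu_G=\min_{i\in G}\nu_i,\qquad Q=\delta\,2^{-|j-j_0|}q^{-1/2}\rho^{-\theta}.$$
Divide $[-\bar w_j,\bar w_j]$ into the fewest equal steps of length at most $\nu_GQ$. Round $W_G^*$ to an adjacent grid point, independently and without bias.

Increments of the integrated rounding error are sums of independent centered terms. By (24), the squares of their bounds sum to at most
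$$Q^2\sum_G\nu_G^2|G|\sum_{i\in G}b_i^2\le C\lambda^2Q^2q\rho.$$
By Hoeffding's inequality, Lemma A.1 applies with $H_1=CQ\sqrt{q\rho}$, $H_2=0$ and $H_3=CQ$. The expected error at level $j$ is at most $C\delta2^{-|j-j_0|}$. So some rounding adds at most $C\delta$ in total.

A rounded weight takes at most $C(1+|j-j_0|+\log\nu_G^{-2})$ bits. Using $\log\nu_G^{-2}\le\log q+1/(q\nu_G^2)$ and (23), all weights together take at most
$$C\sum_j\frac{2^{6j}}{q_j}(1+|j-j_0|)\le C\delta^{-\alpha}$$
bits. The seed takes $O(\delta^{-1/s}\log(1/\delta))$ bits, which is of lower order. Listing all seeds and all grid weights proves Part 3. ∎

The domain of the moment network is a compact subset of a six-dimensional manifold, so it meets at most $K2^{6j}$ fields of level $j$. That network therefore has at most $K\delta^{-6/(s+1)}$ neurons. By (19), it has weights $W^*$ in its box with $\|W^*\|\le K$ and uniform error at most $C\delta$.

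### C. Position Error Dynamics

Appendices C and D use only three properties of the estimates:

- $\bar\Delta_{1,n}$ has $C^2$ norm at most $C$;
- consecutive force estimates differ uniformly by at most $h$;
- $\bar\Delta_{2,n}$ is bounded by $C$.

The first and third follow from the weight boxes. For the second, $\sum_G|\sigma_G|\le1$ at each level, so (16) changes the estimate by at most $C(d+j_1\delta^4)\le h$.

By (8), $\mu\le f\le f_M$, where $f_M$ is independent of the gains. Hence $\|\dot e_v\|\le C$. From (1) and (8),
$$m\dot a_1=\operatorname{sat}(y)-\Delta_1(\xi)+f(R_c-R)e_3+mc_1e_v.\tag{25}$$
Put $S_0=2D_I+D_0+D_1$ and $S_1=S_0+2$. Choose $c_1=\min\{1,\mu/(8mS_1)\}$.

We work up to the first time $T^*$ at which $\|a_1\|_\infty=S_1$. The equation $\dot e_x=-c_1e_x+a_1$ gives $c_1\|e_x\|_\infty\le S_1$ and $\|e_v\|_\infty\le2S_1$. Thus $\|\dot a_1\|\le C$. Fix $t_*>0$, independently of the remaining gains, such that $a_1$ changes by at most $1/2$ in time $t_*$.

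Write $\bar\Delta(t)=\sum_n\beta_n\bar\Delta_{1,n}(\xi_d)$ and $\zeta=\bar\Delta-mk_1a_1$. We have $\sum\dot\beta_n=0$ and $|\dot\beta_n|\le C/h$, while consecutive estimates and samples differ by at most $Ch$. Hence, for $k_1\ge1$,
$$\|\bar\Delta\|+\|\dot{\bar\Delta}\|\le C,\qquad \|\dot y\|\le Ck_1,\qquad \|y-\zeta\|\le Ck_1h.$$
It follows that $\|\Omega_c\|\le\Omega_M$, where $\Omega_M$ depends on $k_1$ but not on $c_2,k_2,h$.

Let $\vartheta$ be the rotation angle of $R_c^TR$. Using only the bound on $\Omega_c$, Appendix D shows that
$$\vartheta(t)\le\vartheta_*:=\min\{1,\mu/(4f_M)\}\qquad(t_*\le t\le T^*).\tag{26}$$
Take $h$ so small that $\|y-\zeta\|\le\mu/2$. If $t\ge t_*$ and a component satisfies $\zeta_l\ge L_0+3\mu/2$, then $\operatorname{sat}(y_l)\ge L_0+\mu$. By (25) and (26),
$$\dot\zeta_l\le C-k_1\mu/2\le-k_1\mu/4$$
for large $k_1$. The symmetric statement holds for negative components.

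Therefore $\|\zeta(t)\|_\infty\le\max\{\|\zeta(t_*)\|_\infty,\ L_0+3\mu/2\}$. For large $k_1$, this gives
$$\|a_1(t)\|_\infty\le\|a_1(t_*)\|_\infty+C/k_1\le S_0+1.$$
So $T^*=\infty$. The same differential inequality gives a uniform time $T_1\ge t_*$ after which $\|y\|_\infty\le L_0+2\mu$, and the saturation is inactive.

### D. Attitude Error Dynamics

Let $E_i=\|\xi_i-\xi_i^d\|$. For $\mathcal R=R_c^TR$,
$$\dot{\mathcal R}=(\mathcal R-I)\hat\Omega_c-\hat\Omega_c(\mathcal R-I)+\mathcal R\hat e_\Omega.$$
Thus $\|\dot e_R\|\le C(1+\Omega_M)E_2$. Taking the trace gives $\frac d{dt}(1-\cos\vartheta)=e_R\cdot e_\Omega$. Since $\|e_R\|=\sin\vartheta$, the upper right derivative satisfies
$$D^+\vartheta\le-c_2\sin\vartheta+\|a_2\|\qquad(\vartheta<\pi).\tag{27}$$
The diagonal entries of $R_c$ are positive, so its rotation angle is below $2\pi/3$. Hence $\vartheta(0)<11\pi/12$. Choose $c_2$ so that $c_2\sin\vartheta\ge1+\pi/t_*$ on $[\vartheta_*/2,\,23\pi/24]$.

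Let $S_2=D_I+\Omega_M+c_2$, which bounds $\|a_2(0)\|$. As long as $\|a_2\|\le S_2+2$, equations (2) and (9) give
$$\dot a_2=-k_2\check a_{2,n}+J^{-1}(\bar\Delta_{2,n}-\Delta_2)(\xi_2^d)+w_2,\qquad \|w_2\|\le C'E_2.\tag{28}$$
Here and below, $C'$ may depend on $k_1,c_2$ but not on $k_2,h$. For $k_2h\le1$ and $t\in I_n$, it follows that
$$\|a_2(t)\|\le(1-k_2(t-t_n))\|a_2(t_n)\|+C'(t-t_n).$$
By induction, $\|a_2(t)\|\le S_2e^{-k_2t}+C'/k_2$.

Choose $k_2\ge C'$ with $S_2/k_2\le\min\{\vartheta_*/2,\pi/24\}$. Then the bound $S_2+2$ is never reached. The function $\vartheta+S_2e^{-k_2t}/k_2$ starts below $23\pi/24$. By (27), it decreases at rate at least $\pi/t_*$ while it lies in $[\vartheta_*,23\pi/24]$. This proves (26).

All tracking errors and $\Omega$ are now uniformly bounded. Since $\|\ddot y\|\le K$ and $r\ge4$, so are $\dot\Omega_c$ and $M$. This proves Part 2 of Proposition III.1.

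### E. Stability Proof for Quadrotor Dynamics

*Finitely many alarms.* Let $P_i(t)=\int_{t_n}^t(\Delta_i-\bar\Delta_{i,n})(\xi_i^d)\,d\tau$. Integrating (1) and (2), and using the bounds on $f$ and $\Omega$, gives
$$\|\check P_i-P_i\|\le\Lambda h\check E_{i,n}+K_1\delta.\tag{29}$$
By Lemma B.1 and Markov's inequality, there is an event of probability at least $\mathfrak p$ on which both networks have weights $W^*$ with $\|W^*\|^2\le Kj_1$ and integrated error at most $K_2\delta$ on every subinterval of every $I_n$. This event depends only on the disturbance and the seed. Set $d=(K_1+K_2)\delta$.

At an alarm, (15) and (29) imply
$$\langle W^*-\bar W_i,\ \Phi u^T\rangle\ge u\cdot P_i(t^*)-K_2\delta>d.$$
Also $\|\Phi\|^2\le j_1+1$. Projection is nonexpansive, so (16) reduces $\|W^*-\bar W_i\|^2$ by at least $d^2/(j_1+1)$.

Since $\alpha<2$, rounding moves the weights by at most $K\delta^3$. By induction $\|W^*-\bar W_i\|\le\|W^*\|$, so rounding adds at most $K\sqrt{j_1}\,\delta^3$ to the squared distance. For small $\delta$, this is less than half the decrease. There are therefore at most $Kj_1^2/\delta^2$ alarms.

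*Contraction between alarms.* Consider a window of consecutive intervals after $T_1$, of total length $T$, with no alarm. Let $\bar E_i$ be the supremum of $E_i$ on it. By (15) and (29),
$$\|P_i\|\le2\Lambda h\bar E_i+K\delta.\tag{30}$$
After the first four intervals, the force estimates in (7) coincide, and (25) becomes
$$\dot a_1=-k_1\sum_n\beta_n\check a_{1,n}+m^{-1}(\bar\Delta_1-\Delta_1)(\xi_d)+w_1,\qquad \|w_1\|\le C(E_1+E_2).$$
By (30), Lemma A.2 applies to this equation with $b=C(\bar E_1+\bar E_2)+K\delta$. It applies to (28) with $b=C'\bar E_2+K\delta$.

On the second half of the window, insert the resulting bounds into $\dot e_x=-c_1e_x+a_1$ and $D^+\vartheta\le-c_2\vartheta/2+\|a_2\|$. On the last interval, this yields
$$E_1\le C(k_1^{-1}+e^{-cT})\bar E_1+C\bar E_2+K\delta,\qquad E_2\le C'(k_2^{-1}+e^{-cT})\bar E_2+K\delta.$$

Choose the parameters in the order $c_1,k_1,c_2,k_2,h_0$, meeting the conditions of Appendices C and D together with
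$$C/k_1\le\tfrac18,\qquad C'/k_2\le\tfrac18,\qquad k_i^2h_0\le1.$$
Fix a large $T$ and put $E=\max\{E_1,4CE_2\}$, where $C\ge1$. On the last interval of each such window,
$$E\le\tfrac12\sup_{\rm window}E+K_3\delta.$$

If the supremum is attained on the last interval, then $E\le2K_3\delta$ there. Otherwise, the excess of $E$ over $2K_3\delta$ is at most half its largest value on the earlier intervals. As $E$ is uniformly bounded, $E\le3K_3\delta$ after $K\log(1/\delta)$ consecutive intervals without an alarm.

Taking $\delta=\varepsilon/(3K_3)$ proves Part 3 of Proposition III.1. The memory holds four sets of force weights, one set of moment weights, the seed and a fixed number of samples. Each weight or sample takes $O(\log(1/\delta))$ bits, which proves Part 1. ∎

*Upper bound in Proposition IV.2.* Place the zero function at the head of the list in Lemma B.1. Insert convex combinations so that consecutive entries differ uniformly by at most $h$. The list still has at most $2^{K\delta^{-\alpha}}$ entries, each with $C^2$ norm at most $C$.

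Use the current entry as $\bar\Delta_1$, and advance by one at each force alarm. Take $K_2$ at least as large as the constant in Part 3 of Lemma B.1. By (29), an entry within $K_2\delta$ of $\Delta_1$ in (21) never raises an alarm. So the search makes finitely many moves and never leaves the list.

The moment network is trained by (16) and needs no randomness. The boundedness and contraction arguments apply unchanged. Four list indices take $K\delta^{-\alpha}$ bits, and the remaining memory takes $K\delta^{-6/(s+1)}\log(1/\delta)=o(\delta^{-\alpha})$ bits. ∎

### F. Proof of the Lower Bound

We construct exponentially many fields, any two of which can be distinguished by a flight that crosses their support between two updates. The scale $\rho$ is small and is fixed at the end.

*1) Test commands.* Let $\chi\ge0$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Let $x^0(t)=Vt\chi(t)e_1$, with $V>0$ so small that $x^0$ uses at most half of each bound $D_j$.

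The curve $\xi^0=(x^0,\dot x^0)$ passes through $\xi_*=(0,Ve_1)$ only at $t=0$, since $\dot\chi=0$ wherever $\chi=0$. Choose $\varrho>0$ and $\tau\in(0,h/4)$ with
$$\|\xi^0-\xi_*\|\ge4\varrho\quad(|t|\ge h/4),\qquad \|\xi^0-\xi_*\|\le\varrho/3\quad(0\le t\le\tau).$$

Let $\omega=(\omega_0,\omega_1,\omega_2)$ be uniform on a cube about the origin of $\mathbb R^9$, and set
$$x^\omega=x^0+\chi(t)\,(\omega_0+\omega_1t+\omega_2t^2/2).$$
Take the cube so small that the perturbation uses at most a quarter of each $D_j$, that $\|\xi^\omega-\xi^0\|\le\varrho/3$, and that $\dot x^\omega\cdot e_1\ge V/2$ on $[0,\tau]$.

Put $\ell=K_4\rho^{1/p}$, and consider the $n_\ell=\lfloor\tau/\ell\rfloor$ pieces $[l\ell,(l+1)\ell]$ in $[0,\tau]$. Fix a smooth $\psi$ supported in $(0,1)$ with $\psi'=1$ on $[1/3,2/3]$. A *detour* on piece $l$ adds
$$K_5\,\rho\,\ell\,\psi(t/\ell-l)\,e_2,\qquad K_5=(s+3)(1+2D_2/V),$$
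to the position. Its $r$-th derivative is at most $D_r/4$ for large $K_4$, and its lower derivatives tend to zero with $\rho$.

Thus $x^\omega$ with any set of detours is admissible, and the detours move $\xi^\omega$ by at most $K\rho\le\varrho/3$. We call these the test commands.

*2) Two estimates.* Let $\phi_i=\phi(\cdot/\rho-i)$ range over the fields whose support meets the closed ball of radius $\varrho$ about $\xi_*$. Their number $N$ is of order $\rho^{-6}$. For a small constant $c_0$ and $w\in[-1,1]^N$, the force
$$\Delta^w=c_0\rho^s\sum_iw_i\phi_i\,e_1$$
is admissible and is supported within $2\varrho$ of $\xi_*$.

Choose $l$ uniformly and independently of $\omega$. Let $\xi^{\omega,l}$ have a detour on piece $l$ only, and define $b\in\mathbb R^N$ by
$$b_i=\int\big[\phi_i(\xi^\omega)-\phi_i(\xi^{\omega,l})\big]dt.$$
We claim that, for an independent copy $b'$,
$$\|b\|\ge b_0:=c\sqrt{\rho\ell},\qquad \mathbb E\langle b,b'\rangle^2\le Kb_0^4/N.\tag{31}$$

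For the first bound, suppose $\phi_i(\xi^\omega(t'))>0$ for some $t'$ in the central fifth of the piece. If also $\phi_i(\xi^{\omega,l}(t))>0$ for some $t$ in the piece, the first position coordinate gives $|t-t'|\le2(s+2)\rho/V$. Then $t$ lies in the central third. The second velocity coordinates differ by at least $K_5\rho-D_2|t-t'|>(s+2)\rho$, which is impossible.

So the detour misses all these fields, and their $b_i$ sum to at least $\ell/5$. There are at most $K\ell/\rho$ of them. The Cauchy–Schwarz inequality gives the first bound.

For the second bound, the partition of unity gives
$$|\langle b,b'\rangle|\le4\iint\mathbf 1\{\|\xi^\omega(t)-\xi^{\omega'}(u)\|\le K\rho\}\,dt\,du,$$
with integrals over the two pieces. Square this using variables $(t,u)$ and $(t',u')$, and condition on $\omega,l,l'$.

The vector consisting of $\xi^{\omega'}(u)$ and $[\dot x^{\omega'}(u')-\dot x^{\omega'}(u)]/(u'-u)$ is an affine image of $\omega'$ with determinant one. So both indicators equal one with probability at most $K\rho^6\min\{1,\rho/|u-u'|\}^3$. By the first position coordinate, that event also forces $|t-t'|\le K(|u-u'|+\rho)$. Therefore
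$$\mathbb E\langle b,b'\rangle^2\le K\rho^6\ell^2\int_0^\infty(u+\rho)\min\{1,\rho/u\}^3\,du\le K\rho^8\ell^2,$$
which proves (31).

*3) A separated family.* Define the seminorm $|w|_*=\mathbb E|\langle b,w\rangle|$ and let $\Sigma=\mathbb E\,bb^T$. Then $\|\Sigma\|^2=\mathbb E\langle b,b'\rangle^2$. For an orthogonal projection $\Pi$ of rank at most $N'$,
$$\mathbb E\|\Pi b\|^2=\operatorname{tr}(\Pi\Sigma)\le Kb_0^2\sqrt{N'/N}.$$
We can therefore choose an even $N'\in[cN,N]$ such that $\|\Pi b\|>b_0/2$ has probability at most $1/8$.

Draw independent copies $b^1,\dots,b^{N'}$. Call $j$ *new* if $b^j$ has distance at least $b_0/2$ from the span of its predecessors. Each index is new with probability at least $7/8$.

Fix $w^0$ and $\lambda>0$, and let $\mathcal U=\{w\in[-1,1]^N:|w-w^0|_*\le\lambda b_0\}$. For $w\in\mathcal U$, each index satisfies
$$|\langle b^j,w-w^0\rangle|\le8\lambda b_0\tag{32}$$
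with probability at least $7/8$. By Markov's inequality, with probability at least $1/2$ there are $N'/2$ new indices that satisfy (32).

Now fix the vectors $b^j$ and a set of $N'/2$ new indices. For a standard Gaussian $w$, successive conditioning shows that (32) holds at all of them with probability at most $(16\lambda)^{N'/2}$. On the cube, the uniform density is at most $3^N$ times the Gaussian density. A union bound over index sets and Fubini's theorem give
$$2^{-N}\operatorname{vol}(\mathcal U)\le2\cdot2^{N'}3^N(16\lambda)^{N'/2}\le2^{-N}$$
for a small constant $\lambda$. Hence a maximal subset $\mathcal F$ of the cube with pairwise $|\cdot|_*$-distances above $\lambda b_0$ is finite and has at least $2^N$ elements.

For distinct $w,w'\in\mathcal F$, some $\omega$ satisfies $\sum_l|\langle b(\omega,l),w-w'\rangle|>n_\ell\lambda b_0$. The terms of one sign account for at least half of this sum. Compare $x^\omega$ with the command that takes exactly those detours. For one of these two commands,
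$$\Big\|\int(\Delta^w-\Delta^{w'})(\xi_d)\,dt\Big\|\ge\tfrac14c_0\rho^sn_\ell\lambda b_0\ge c\rho^{s+\theta}.\tag{33}$$

*4) Two fields with the same memory.* Set $\rho^{s+\theta}=K_6\varepsilon$ and $\eta'=\min\{\eta,\varepsilon\}/K_7$, for large constants $K_6,K_7$. Partition the states with $\|x\|,\|v\|\le1$ and $\|\Omega\|\le U$ into cells of diameter at most $\eta'$. Add one cell for all other states. There are at most $(K/\eta')^{18}$ cells. Suppose that a controller achieves accuracy $\varepsilon$ and that
$$2^{N-1}>2^B(K/\eta')^{18}.\tag{34}$$

Run one copy of the closed loop for each $w\in\mathcal F$, with $\Delta_1=\Delta^w$ and $\Delta_2=0$. All copies start at rest at the origin with $R=I$. They receive one common command, which we construct in rounds of fixed length. Each round starts at an update time, and the command is zero for its first $T_p+h$ units of time.

At the start of a round, (34) gives two copies $w,w'$ with the same memory and with states in the same cell. After the initial pause, issue their test command from (33). Time it so that, in the clock of Step 1, $(-h/4,3h/4]$ is an update interval.

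During this round, all copies except $w'$ receive exact measurements. Copy $w'$ receives the state of copy $w$ whenever that is within $\eta$ of its own state, and its own state otherwise. This is an admissible measurement error.

We claim that one of the two copies has $\|e_x\|>\varepsilon$ during the round. Suppose not. Their accelerations are bounded, so Taylor's formula gives $\|e_v\|\le K\sqrt\varepsilon$ throughout the round. They therefore start within $\eta'$ of each other. They also remain outside the support of the forces for $|t|\ge h/4$.

Before $-h/4$, both copies are in still air. As long as their memories agree, their inputs agree, and Gronwall's inequality keeps their states within $K\eta'\le\eta$. Their measurements then agree, so their next memories agree. By induction, their inputs coincide up to time $3h/4$.

Since $\Delta_2=0$, their attitudes remain within $K\eta'$ until that time. Both forces have Lipschitz constant at most $K\rho^{s-1}$. Let $\mathcal D$ be the vector integral in (33). By (1),
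$$\|m(v'-v)-\mathcal D\|\le K(\eta'+\rho^{s-1}\sqrt\varepsilon)\qquad(h/4\le t\le3h/4).$$
Integrate over this interval and use $\|x'-x\|\le2\varepsilon$ at both ends. By (33),
$$cK_6\varepsilon\le\|\mathcal D\|\le K\varepsilon+K\rho^{s-1}\sqrt\varepsilon,$$
where $c,K$ do not depend on $K_6$. The last term is $o(\varepsilon)$, because $(s-1)/(s+\theta)>1/2$. This is a contradiction for large $K_6$ and small $\varepsilon$, which proves the claim.

It remains to turn these failures into a violation of the ultimate bound. Carry out the construction with $2\varepsilon$ in place of $\varepsilon$, which changes only constants. Every round then contains an error above $2\varepsilon$ in some copy. As $\mathcal F$ is finite, one copy has such errors in infinitely many rounds, contradicting accuracy $\varepsilon$.

So (34) is false. Since $N\ge c\varepsilon^{-\alpha}$, absorbing the term $O(\log(1/\varepsilon))$ gives (17).

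For a randomized controller, averaging gives one seed that succeeds on at least half of $\mathcal F$. The same argument applies to that half, since (34) requires only $2^{N-1}$ copies. ∎
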